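# Optimal construction of probability maps under unknown trend and unknown stationary noise

Claude

*Autonomous unpublished manuscript*

**Summary:** A probability map shows, at each site, the chance that a pollutant stays below a threshold. We determine how well it can be estimated from one survey of a process that is the sum of a deterministic trend and a stationary noise. Sampling is of mixed increasing domain type, errors are averaged over the region, and the trend lies in a known ball of a class such as a Hölder space. The noise is arbitrary, with or without nugget, subject to a moment of order above two and to polynomial continuity and mixing conditions. For each such noise, we identify the minimax risk $R$ of a statistician who knows its entire law, in the limit of large samples and then of large balls. We construct a single estimator, using no information on the noise, whose asymptotic mean squared error for the trend is at most $R$. Its probability map satisfies the order relations and has asymptotic squared Wasserstein risk at most $2R$. For Hölder classes, the factor 2 cannot be lowered. Thus, whenever consistent estimation of the map over the whole class is possible with knowledge of the noise, it is possible on each ball without it. For Hölder trends and Gaussian copula fields with a nugget and a nonzero integrable covariance, this happens exactly when the marginal distribution is not normal.

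**Keywords:** Distribution estimation; Invariance; Minimax risk; Stationarity; Trend.

## 1. INTRODUCTION

Decisions on contaminated land or water often rest on the probability that a concentration respects a legal limit. If $Z(s)$ is the concentration at $s\in\mathbb R^d$, the corresponding probability map displays

$$F_s(x)=\mathcal P(Z(s)\le x) \tag{1}$$

as a function of $s$. Usually one realization is available, and it is modeled as

$$Z(s)=\mu(s)+Y(s), \tag{2}$$

with a deterministic trend $\mu$ and a zero-mean, strictly stationary noise $Y$.

The traditional tools are indicator kriging and the sill of the indicator variogram (Journel, 1983; García-Soidán and Menezes, 2012). They require a model for the dependence, may violate the order relations, and are biased in the presence of a trend (Papritz, 2009). Fernández-Casal et al. (2018) estimate both the trend and the variogram nonparametrically. García-Soidán and Menezes (2017) set a more ambitious goal: a consistent estimator of (1) that is a true distribution function and needs neither of them.

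Their proposal does not reach that goal. They show that a local average $\hat F_{s,h}(x)$ of the indicators has a random limit, and they try to correct it by first averaging over sites whose values are within a multiple $ch_1$ of a second bandwidth. The resulting estimator satisfies

$$\hat F_{s,h}(x-ch_1)\le \hat F_{1,s,h,h_1}(x)\le \hat F_{s,h}(x+ch_1).$$

As $h_1\to0$, it therefore has the same random limit, contrary to their Appendix B. The same holds for their smoothed version. Behind this failure lies an old difficulty, since what one analyst calls trend another may call correlated noise (Cressie, 1993). Two questions remain. For which noises can the map be estimated at all? And how much is lost by not knowing the noise?

We answer both for errors averaged over the region, under the hypotheses of Section 2. Each noise has a part that no trend can hide, and the variance $R$ of the rest of its structured component is the limiting minimax risk when the noise law is known. Our main result is that this part can be learned from the very survey to be corrected. Given only a ball containing the trend, one estimator attains $R$ for the trend and at most $2R$ for the map. Like the proposal above, it borrows information from distant sites, but it compares them through features that a trend cannot alter. Its analysis does not depend on the mechanism that makes trend and noise distinguishable.

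The problem goes back to the filtering question of Furstenberg (1967). Lev et al. (2015) study the recovery of deterministic signals in independent Gaussian noise of known law. Weissman et al. (2005) give a denoiser that is universal over signals for a known memoryless channel, and Frey et al. (2026) consider random signals with incomplete knowledge of the channel. Gassiat et al. (2022) allow an unknown noise distribution, provided that the noise has independent components. Here the noise is unknown and dependent, there are no replicates, and the limiting risk need not vanish. We know of no earlier result that attains the known-noise risk in this generality.

Several ideas are borrowed. The estimator is an adaptive version, for a whole surface, of the location estimator of Pitman (1939); see Stone (1975) for adaptation with a scalar location. Lemma A.1 is in the spirit of the Hunt–Stein theorem (Lehmann and Romano, 2005). Lemma A.2 uses the minimax theorem as in Theorem 3.2 of Lev et al. (2015), whose proof they credit to Tsirelson. Invariance penalties and synthetic perturbations are familiar in machine learning (Moran et al., 2020; Heinze-Deml and Meinshausen, 2021; Tachella et al., 2024). Identification through non-normality goes back to Reiersøl (1950).

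Section 2 gives the hypotheses, the constant $R$ and the estimators. Their optimality is stated in Section 3, and $R$ is computed for standard models in Section 4. Conclusions are drawn in Section 5, and the proofs are in the Appendices.

## 2. METHODS

Let $\mathbb H=L^2(0,1)$, with norm $\|\cdot\|$, and identify real numbers with constant functions. To allow for a general nugget effect, we write

$$Y(s)=q(s,\varepsilon_s),\qquad X(s)=\int_0^1 q(s,u)\,du .$$

Here $q(s)=q(s,\cdot)\in\mathbb H$ is a measurable, strictly stationary field of quantile functions. The $\varepsilon_s$ are independent, uniform on $(0,1)$ and independent of $q$. A noise without nugget corresponds to $q(s)=X(s)=Y(s)$. In general, $X$ is the structured part of the noise and its variance is the partial sill. We write $F$ for the distribution of $Y(0)$, so that $F_s(x)=F(x-\mu(s))$.

The hypotheses on the noise involve constants $p>2$ and $a,b,C>0$, none of which is known.

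(i) $\mathrm E[Y(0)]=0$ and $\mathrm E|Y(0)|^p<\infty$.

(ii) $\mathrm E\|q(s)-q(0)\|^2\le C|s|^b$.

(iii) Let $f$ and $g$ be functions of $q$ at two sets of at most $l$ sites, at distance at least $h\ge1$ from each other. If both are bounded by 1 and 1-Lipschitz in each argument, then $|\mathrm{Cov}(f,g)|\le Cl^Ch^{-a}$.

Condition (iii) holds if $q$ is $\alpha$-mixing at a polynomial rate. For the design and the trend, we assume the following.

(iv) The region is $D=\beta D_0$, with $D_0$ bounded, open and convex. The sites are $s_i=\beta u_i$, $1\le i\le n$, where the $u_i$ are independent of each other and of the noise, with a common density on $D_0$ bounded away from zero. Both $\beta$ and $\rho=n/\beta^d$ tend to infinity.

(v) $\mu\in\mathcal M_L=L\mathcal M_1$, for a known $L>0$ and a known nonempty set $\mathcal M_1$ of functions from $\mathbb R^d$ to $[-1,1]$. This set is convex, symmetric, translation invariant, closed under pointwise limits and uniformly Hölder continuous with some exponent.

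Each $\mathcal M_L$ is compact for locally uniform convergence. We put $\mathcal M=\bigcup_L\mathcal M_L$ and call it a *Hölder class* when $\mathcal M_1$ is the unit ball of a Hölder space on $\mathbb R^d$, of any order. Bounded band-limited functions give another example.

We write $\langle f\rangle=|D|^{-1}\int_Df(t)\,dt$, and use var and cov for the variance and covariance under this spatial average. Translations are denoted by $\theta_tz=z(t+\cdot)$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Distributions are compared through the Wasserstein distance $d_W$, which is the distance in $\mathbb H$ between their quantile functions.

### 2.1. The part of the noise that no trend can hide

Let $\Pi_L$ be the set of translation-invariant probability measures on $\mathcal M_L$, and let $\Pi=\bigcup_L\Pi_L$. Given $\pi\in\Pi$, let $M$ be a random trend with law $\pi$, independent of $q$. The $\sigma$-field of a field is generated by its values on $\mathbb Q^d$ and completed.

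Let $\mathcal T$ consist of the events of $\sigma(q)$ that belong to $\sigma(q+M)$ for every $\pi\in\Pi$. Define

$$\xi=\mathrm E[X(0)\mid\mathcal T],\qquad R=\mathrm E\big[(X(0)-\xi)^2\big]. \tag{3}$$

The constant $R$ lies between zero and the partial sill. It depends on the noise and on $\mathcal M$, but not on $L$ or on the design.

### 2.2. Approximating the trend and the distribution function of $Z(s)$

Put $\kappa=\min(\beta,\rho)$, $N=\lceil\sqrt\rho\,\rceil$ and $k=\lceil\log\kappa\rceil$.

First, for $t\in\mathbb R^d$, let $\hat Q_t$ be the empirical distribution of the values at the $N$ sites nearest to $t$. Denote its quantile function by $\hat z(t)$ and its mean by $V(t)$. This is the local estimator of Section 1 with a balloon bandwidth. It approximates $z(t)=\mu(t)+q(t)$, so $V$ approximates $\mu+X$.

Secondly, we describe the neighborhood of a site through the countably many functionals

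$$\ell(z)=\sum_{i}a_i\int_0^{v_i}z(t_i,u)\,du,$$

where the sum is finite and $a_i$, $v_i\in(0,1]$ and $t_i$ are rational. List them as $\ell_1=0,\ell_2,\dots$, repeating zero when needed, so that in $\ell_j$ the number of terms, $\sum|a_i|$ and every $|t_i|$ are at most $j$. Let

$$\mathcal F_k=\Big\{T=\mathrm{Re}\sum_{j\le k}c_je^{\mathrm i\ell_j}:\ c_j\in\mathbb C,\ \sum_{j\le k}|c_j|\le k\Big\},\qquad\mathcal F=\bigcup_k\mathcal F_k,$$

and write $T_t=T(\theta_t\hat z)$. The sensitivity of $T$ to trends is measured by adding artificial trends to the data:

$$\hat\Delta(T)^2=\sup_{m\in\mathcal M_L}\frac1{|D|^2}\int_D\int_D\big[T(\theta_t\hat z+\theta_vm)-T(\theta_t\hat z)\big]^2dt\,dv. \tag{4}$$

Thirdly, we regress $V$ on these features and penalize their sensitivity:

$$\hat T=\operatorname*{argmin}_{T\in\mathcal F_k}\big\{\mathrm{var}(V-T_\cdot)+4L\hat\Delta(T)\big\}. \tag{5}$$

The criterion is continuous and convex in the coefficients, and we take the minimizer of least Euclidean norm. The estimators are

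$$\hat\mu(s)=V(s)-\hat T_s+\langle\hat T_\cdot\rangle,\qquad \hat F_s(x)=\frac1{|D|}\int_D\hat Q_t\big(x-\hat\mu(s)+\hat\mu(t)\big)\,dt. \tag{6}$$

By construction, $\hat F_s$ is a distribution function, so no order relation is violated.

**Remark 2.1.** A feature that is insensitive to trends is nearly a function of the noise alone. Over a large region, it is then nearly uncorrelated with any deterministic surface. Thus the regression in (5) can explain $X$ but cannot explain $\mu$. The weight $4L$ is enough to cancel any gain from fitting the trend, and needs no tuning.

## 3. OPTIMALITY OF THE ESTIMATORS

The benchmark is the minimax risk

$$R_{n,L}=\inf_{\tilde\mu}\sup_{\mu\in\mathcal M_L}\mathrm E\langle(\tilde\mu-\mu)^2\rangle,$$

where $\tilde\mu$ may depend on the complete law of the noise. This is also the known-noise minimax risk for the map, under the loss $\langle d_W^2(\tilde F_s,F_s)\rangle$. Indeed, the mean of $\tilde F_s$ is within $d_W(\tilde F_s,F_s)$ of $\mu(s)$, while $F(\cdot-\tilde\mu(s))$ is at distance $|\tilde\mu(s)-\mu(s)|$ from $F_s$.

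**Theorem 3.1.** *Assume (i)–(v). Then*

$$\lim_{L\to\infty}\liminf_{n\to\infty}R_{n,L}=\lim_{L\to\infty}\limsup_{n\to\infty}R_{n,L}=R. \tag{7}$$

*For every $L$, the estimators (6), which do not depend on the noise law, satisfy*

$$\limsup_{n\to\infty}\sup_{\mu\in\mathcal M_L}\mathrm E\langle(\hat\mu-\mu)^2\rangle\le R, \tag{8}$$

$$\limsup_{n\to\infty}\sup_{\mu\in\mathcal M_L}\mathrm E\langle d_W^2(\hat F_s,F_s)\rangle\le2R. \tag{9}$$

In the limit (7), knowledge of the noise is thus of no value for estimating the trend. For the map it is worth at most a factor 2, and this bound is exact.

**Theorem 3.2.** *Assume (iv), let $\mathcal M$ be a Hölder class and fix $L$. Suppose that one sequence of estimators satisfies (9), with $cR$ in place of $2R$, for every noise fulfilling (i)–(iii). Then $c\ge2$.*

We now return to the goal of García-Soidán and Menezes (2017). Call a sequence of maps $\tilde F_s(x)\in[0,1]$ *consistent at $\mu$* if

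$$\int\mathrm E\langle|\tilde F_s(x)-F_s(x)|\rangle\, e^{-x^2}dx\to0.$$

This weak requirement follows from convergence in mean at almost every threshold.

**Corollary 3.3.** *Under (i)–(v), the following are equivalent.*

*(a) Some sequence of maps, possibly built from the noise law, is consistent at every $\mu\in\mathcal M$.*

*(b) $R=0$; that is, $X(0)$ is a function of $q+M$ for every $\pi\in\Pi$.*

*(c) For every $L$, the map (6) satisfies $\sup_{\mu\in\mathcal M_L}\int\mathrm E\langle|\hat F_s(x)-F_s(x)|\rangle\,dx\to0$.*

## 4. ASSESSMENT OF $R$ FOR STANDARD MODELS

A trend moves the local distributions without changing their shapes $q-X$. Hence, for every noise,

$$R\le\mathrm E\,\mathrm{Var}[X(0)\mid q-X]. \tag{10}$$

For Gaussian copula fields with a nugget, possibly with an added Gaussian component, $R$ can be found exactly.

**Proposition 4.1.** *Let $\mathcal M$ be a Hölder class, and let*

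$$Y(s)=G(s)+\phi\big(W(s)+\tau\eta_s\big)$$

*satisfy (i)–(iii). Here $G$ and $W$ are independent, centered, stationary Gaussian fields with continuous paths and integrable covariances, the $\eta_s$ are independent standard normal variables independent of both, $\tau>0$, and $\phi$ is nondecreasing. If $\phi$ is affine, then $R=\mathrm{Var}[X(0)]$. Otherwise, $R=\mathrm{Var}[G(0)]$.*

Take $G=0$, with $W$ and $\phi$ nonconstant. Corollary 3.3 then shows that *the probability map can be estimated consistently if and only if the marginal distribution of the noise is not normal.* The positive case includes lognormal, gamma, censored and discrete marginals, and (6) does not need to know which one is present.

For Gaussian noise, on the contrary, the whole partial sill is lost. The Gaussian noise in Study 2 of García-Soidán and Menezes (2017) has $R=2.25$, so no method is consistent at all Hölder trends under that noise.

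The bound (10) need not be attained. For instance, let $Y=e^W-\mathrm E[e^{W(0)}]$, without nugget, where $W$ has covariance $e^{-|s|}$, and let the trends be Lipschitz. Along a coordinate axis, $W$ is an Ornstein–Uhlenbeck process, so $Y+M$ has quadratic variation $2\int e^{2W}$. This determines $W(0)$, and again $R=0$. The estimator (6) exploits both mechanisms without being designed for either.

## 5. CONCLUSIONS

Under (i)–(v), the constant (3) measures how far a trend and a stationary noise are confounded in one realization. It is attained for the trend without any model for the noise. The probability map can be built within a factor 2 of it, which is the best possible factor for Hölder classes. In particular, no variogram is needed for consistency whenever consistency is possible.

The results have definite limits. They concern errors averaged over the region, rather than at one prescribed site. A bound $L$ on the trend must be supplied, and optimality holds in the limit of large $L$. The trend must be additive on the scale of the analysis. Finally, we give no rate for (8), no algorithm for the supremum in (4) and no numerical study, so (6) establishes what is attainable and is not yet a tool for small surveys.

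## APPENDIX

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on the noise, the design, $\mathcal M_1$ and $L$, but not on $n$ or $\mu$. In Appendices B and C, all limits are uniform in $\mu\in\mathcal M_L$.

## A. PROPERTIES OF $R$

For $\pi\in\Pi$, put $r(\pi)=\mathrm E\,\mathrm{Var}[X(0)\mid q+M]$. Since $\mathcal M_L+\mathcal M_{L'}=\mathcal M_{L+L'}$, the set $\Pi$ is closed under convolution.

**Lemma A.1.** $R=\sup_{\pi\in\Pi}r(\pi)$.

*Proof.* Call the supremum $r^*$. Since $\xi$ is a function of $q+M$ for every $\pi$, we have $r^*\le R$.

Write $\mathrm E[X(0)\mid q+M]=S_\pi(q+M)$. Let $M'$ have law $\pi'\in\Pi$ and be independent of $(q,M)$. Then $S_\pi(q+M)$ is also the conditional mean given $(q+M,M')$, and this pair determines $q+M+M'$. By Pythagoras' theorem,

$$\|S_\pi(q+M)-S_{\pi*\pi'}(q+M+M')\|_2^2=r(\pi*\pi')-r(\pi)\le r^*-r(\pi). \tag{A.1}$$

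Choose $\pi_j$ with $\delta_j^2=r^*-r(\pi_j)\to0$. Take independent trends $M_j$ with these laws, and put $\xi_j=S_{\pi_j}(q+M_j)$. For $j\ne l$, compare both $\xi_j$ and $\xi_l$ with $S_{\pi_j*\pi_l}(q+M_j+M_l)$. By (A.1),

$$\|\xi_j-\xi_l\|_2\le\delta_j+\delta_l.$$

Hence $\xi_j$ converges in $L^2$ to some $\xi^*$, with $\|\xi^*-\xi_j\|_2\le\delta_j$ and $\|X(0)-\xi^*\|_2^2=r^*$. Conditioning on $(q,M_j)$ gives $\|\xi_j-\mathrm E[\xi_l\mid q]\|_2\le\delta_j+\delta_l$. Letting $j,l\to\infty$, we find that $\xi^*$ is a function of $q$.

Now let $M$ have any law $\pi\in\Pi$ and be independent of the preceding variables. By (A.1),

$$\|\xi^*-S_{\pi_j*\pi}(q+M+M_j)\|_2\le2\delta_j.$$

Conditioning on $(q,M)$ leaves $\xi^*$ unchanged and turns the second term into a function of $q+M$. Thus $\xi^*$ is $\sigma(q+M)$-measurable for every $\pi$, and so it is $\mathcal T$-measurable. Therefore $R\le\|X(0)-\xi^*\|_2^2=r^*$. ∎

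**Lemma A.2.** *For all $L,\epsilon>0$, there is $T\in\mathcal F$ such that $\|T(q+M)-\xi\|_2\le\epsilon$ for every $\pi\in\Pi_L$.*

*Proof.* Fix $\pi$. The functionals $\ell_j$ form a vector space over $\mathbb Q$, and the variables $\ell_j(q+M)$ generate $\sigma(q+M)$. Consider a square-integrable function of $q+M$ that is orthogonal to every $e^{\mathrm i\ell_j(q+M)}$. By uniqueness of Fourier transforms, its conditional mean given finitely many $\ell_j(q+M)$ is zero. It then vanishes, by martingale convergence. Consequently,

$$\inf_{T\in\mathcal F}\int\varphi_T\,d\pi=0,\qquad\text{where }\varphi_T(m)=\mathrm E\big[(T(q+m)-\xi)^2\big].$$

The function $\varphi_T$ is continuous on $\mathcal M_L$. So the integral is affine and continuous in $\pi$ on the weakly compact convex set $\Pi_L$, and it is convex in $T$ on the linear space $\mathcal F$. Under these conditions, the minimax theorem of Fan (1953) states that $\inf_T\max_\pi=\max_\pi\inf_T$. The latter is zero. ∎

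## B. PROPERTIES OF $\hat z$ AND $\hat\Delta$

**Lemma B.1.** *For large $n$, $\sup_{t\in D}\mathrm E\|\hat z(t)-z(t)\|^2\le C\rho^{-c}$.*

*Proof.* Put $h=\rho^{-1/(4d)}$. By (iv), the number of sites within distance $h$ of $t$ is binomial, with mean at least $c\rho^{3/4}$. By Chebyshev's inequality, the $N$ nearest sites are all that close, except with probability at most $C\rho^{-3/4}$.

Let $\tilde z$ be the empirical quantile function of the values $z(t,\varepsilon_{s_i})$, for these $N$ sites. Sorting two samples does not increase their Euclidean distance, so

$$\|\hat z(t)-\tilde z\|^2\le N^{-1}\sum_i\big(z(s_i,\varepsilon_{s_i})-z(t,\varepsilon_{s_i})\big)^2.$$

By (i), (ii) and (v), each square has conditional mean at most $C\min(1,|s_i-t|^c)$, given the sites. Hence $\mathrm E\|\hat z(t)-\tilde z\|^2\le C\rho^{-c}$.

Given $q$ and the sites, $\tilde z-\mu(t)$ comes from an independent sample of size $N$ from the distribution $Q$ with quantile function $q(t)$. Moreover, $\mathrm E[Q]=F$. The $L^1$ distance between quantile functions equals that between distribution functions. As in Bobkov and Ledoux (2019), and then by Jensen's inequality,

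$$\mathrm E\int_0^1|\tilde z-z(t)|\,du\le N^{-1/2}\int\mathrm E\sqrt{Q(1-Q)}\,dx\le N^{-1/2}\int\sqrt{F(1-F)}\,dx.$$

The last integral is finite because $p>2$. On the product of the probability space with $(0,1)$, both $\tilde z-\mu(t)$ and $q(t)$ have the same $L^p$ norm as $Y(0)$. Interpolation between $L^1$ and $L^p$ gives $\mathrm E\|\tilde z-z(t)\|^2\le CN^{-c}$. ∎

Let $U$ and $U'$ be independent, uniform on $D$ and independent of $q$. In the rest of this appendix and in the next one, $M=\theta_U\mu$ and $\mu_0=\mu-\langle\mu\rangle$. Define the deterministic quantities

$$\Gamma(T)=\mathrm E[\mu_0(U)\,T(q+M)],\qquad\Delta(T)=\sup_{m\in\mathcal M_L}\|T(q+M+\theta_{U'}m)-T(q+M)\|_2.$$

**Lemma B.2.** *The variable*

$$\zeta=\sup_{T\in\mathcal F_k}\big\{|\mathrm{cov}(\mu,T_\cdot)-\Gamma(T)|+|\hat\Delta(T)-\Delta(T)|\big\}$$

*satisfies $\mathrm E[\zeta]\to0$.*

*Proof.* For $\ell=\pm\ell_j\pm\ell_{j'}$ with $j,j'\le k$, and for $w=1$ or $w=\mu_0/(2L)$, put

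$$A(\ell,w)=\Big|\big\langle w(t)e^{\mathrm i\ell(\theta_t\hat z)}\big\rangle-\mathrm E\big[w(U)e^{\mathrm i\ell(q+M)}\big]\Big|.$$

The points of $D$ within distance $k$ of its boundary form a proportion at most $Ck/\beta$. At the other points, Lemma B.1 gives $\mathrm E|\ell(\theta_t\hat z)-\ell(\theta_tz)|\le Ck\rho^{-c}$. So replacing $\hat z$ by $z$ costs at most $Ck\kappa^{-c}$ in expectation.

After this replacement, the spatial average is centered at its mean, by stationarity. Its integrand is $e^{\mathrm i\ell(\theta_tq)}$ times a deterministic factor of modulus at most 1. The exponential depends on $q$ at no more than $2k$ sites within distance $k$ of $t$, with Lipschitz constant at most $2k$. By (iii), its covariance at $t$ and $t'$ is at most $Ck^C\beta^{-a/2}$ in modulus when $|t-t'|\ge2k+\sqrt\beta$. The remaining pairs form a proportion at most $C(k+\sqrt\beta)^d\beta^{-d}$ of $D^2$.

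Thus $\mathrm E[A(\ell,w)]\le Ck^C\kappa^{-c}$. There are at most $8k^2$ pairs $(\ell,w)$, so their maximum $A$ obeys a bound of the same form.

For $T\in\mathcal F_k$, we have $|\mathrm{cov}(\mu,T_\cdot)-\Gamma(T)|\le2LkA$. In addition,

$$T(y+\theta_vm)-T(y)=\mathrm{Re}\sum_{j\le k}c_j\big(e^{\mathrm i\ell_j(\theta_vm)}-1\big)e^{\mathrm i\ell_j(y)}.$$

The square of this expression is a linear combination of the functions $e^{\mathrm i(\pm\ell_j\pm\ell_{j'})(y)}$. Its coefficients do not depend on $y$, and their moduli add up to at most $4k^2$, whatever $m$ and $v$. Hence $|\hat\Delta(T)^2-\Delta(T)^2|\le4k^2A$. It follows that $\zeta\le2LkA+2k\sqrt A$, and the result follows from $k=\lceil\log\kappa\rceil$. ∎

## C. PROPERTIES OF $\hat\mu$ AND $\hat F_s$

*Proof of (8).* The key inequality is

$$|\Gamma(T)|\le2L\Delta(T). \tag{C.1}$$

To prove it, put $M'=\theta_{U'}\mu$. Taking $m=\mu$ in the definition of $\Delta$ gives $\|T(q+M+M')-T(q+M)\|_2\le\Delta(T)$. By symmetry, the same holds with $M$ and $M'$ exchanged. Therefore

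$$\|T(q+M)-T(q+M')\|_2\le2\Delta(T).$$

The variable $\mu_0(U)$ is centered, has norm at most $L$ and is independent of $T(q+M')$. The Cauchy–Schwarz inequality now gives (C.1).

Put $e=V-\mu$. If $T$ is used in (6), the loss $\langle(\hat\mu-\mu)^2\rangle$ equals

$$\Lambda(T)=\mathrm{var}(e-T_\cdot)+\langle e\rangle^2.$$

Up to a term that does not depend on $T$, the criterion (5) is

$$\Lambda(T)-2\,\mathrm{cov}(\mu,T_\cdot)+4L\hat\Delta(T).$$

By (C.1), the sum of its last two terms lies between $-C\zeta$ and $8L\Delta(T)+C\zeta$. Since $\hat T$ is a minimizer,

$$\Lambda(\hat T)\le\Lambda(T)+8L\Delta(T)+C\zeta\qquad\text{for all }T\in\mathcal F_k. \tag{C.2}$$

Fix $\epsilon>0$, and let $T$ be given by Lemma A.2 for the radius $2L$. It belongs to $\mathcal F_k$ for large $n$.

Consider any sequences $\mu_n,m_n\in\mathcal M_L$. The law of $\theta_U\mu_n+\theta_{U'}m_n$ is carried by the compact set $\mathcal M_{2L}$. A fixed translation by $t$ changes it by at most $2|D\triangle(D+t)|/|D|\to0$ in total variation. All its weak limit points therefore belong to $\Pi_{2L}$. By continuity of $\varphi_T$,

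$$\limsup_{n\to\infty}\sup_{\mu,m\in\mathcal M_L}\|T(q+M+\theta_{U'}m)-\xi\|_2\le\epsilon.$$

As $m=0$ is allowed, we obtain

$$\Delta(T)\le2\epsilon+o(1),\qquad\|X(0)-T(q+M)\|_2\le\sqrt R+\epsilon+o(1).$$

By Lemma B.1, $\mathrm E\langle(e-X)^2\rangle\to0$. Likewise $\mathrm E\langle(T_t-T(\theta_tz))^2\rangle\to0$, because $T$ is a fixed bounded Lipschitz function of finitely many values. Truncating $X$ and applying (iii) gives $\mathrm E[\langle X\rangle^2]\to0$. Hence, by stationarity,

$$\mathrm E[\Lambda(T)]\le\|X(0)-T(q+M)\|_2^2+o(1).$$

From (C.2) and Lemma B.2,

$$\mathrm E[\Lambda(\hat T)]\le(\sqrt R+\epsilon)^2+16L\epsilon+o(1).$$

Letting $\epsilon\to0$ proves (8). ∎

*Proof of (9).* Let $\varepsilon$ be a new uniform variable on $(0,1)$. Given the data and $q$, let $\hat H$ and $H$ be the distributions of $\hat z(U,\varepsilon)-\hat\mu(U)$ and $q(U,\varepsilon)$. Then $\hat F_s=\hat H(\cdot-\hat\mu(s))$. Both $\hat H$ and $F$ have mean zero, so

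$$d_W^2(\hat F_s,F_s)=(\hat\mu(s)-\mu(s))^2+d_W^2(\hat H,F).$$

Coupling $\hat H$ and $H$ through $(U,\varepsilon)$ gives

$$d_W(\hat H,F)\le\langle(\hat\mu-\mu)^2\rangle^{1/2}+\langle\|\hat z-z\|^2\rangle^{1/2}+d_W(H,F).$$

By (8) and Lemma B.1, it remains to prove that $\mathrm E[d_W^2(H,F)]\to0$.

For bounded Lipschitz $f$, condition (iii) gives $\int f\,dH\to\int f\,dF$ in $L^2$. Thus $H(x)\to F(x)$ in probability at the continuity points of $F$. Since $\mathrm E[H]=F$, we also have $\mathrm E|H-F|\le2\min(F,1-F)$, which is integrable. So $\mathrm E\int|H-F|\,dx\to0$. Interpolation with the moment of order $p$, as in Lemma B.1, completes the proof. ∎

## D. LOWER BOUNDS

*Proof of (7).* Let the trend be $M$, with law $\pi\in\Pi_L$. The data are functions of $q+M$, the sites and the $\varepsilon_{s_i}$. The last two are independent of $(q,M)$. Moreover, $M(s)+X(s)$ is a function of $q+M$. By joint stationarity of $(q,M)$, every estimator satisfies

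$$\mathrm E\big[(\tilde\mu(s)-M(s))^2\big]\ge\mathrm E\,\mathrm{Var}[X(s)\mid q+M]=r(\pi). \tag{D.1}$$

Hence $R_{n,L}\ge\sup_{\pi\in\Pi_L}r(\pi)$ for every $n$. By Lemma A.1, this bound increases to $R$ as $L\to\infty$. The reverse inequality follows from (8). ∎

*Proof of Theorem 3.2.* Let $B$ be the sign of a continuous, centered, stationary Gaussian field with nonzero, nonnegative and compactly supported covariance. Put $Y_0=f*B$, where $f\ge0$ is smooth, nonzero and compactly supported. This field is centered, has finite range and has variance $\sigma^2>0$. After scaling $f$, all its paths belong to $\mathcal M_L$.

Let $Y_1$ be an independent copy and consider $Z=Y_0+\epsilon Y_1$. The data can be read in two ways, and in both the noise satisfies (i)–(iii).

- The trend is $Y_0$ and the noise is $\epsilon Y_1$. Then $R\le\epsilon^2\sigma^2$, and the target at $s$ is at distance $\epsilon\sigma$ from the point mass at $Y_0(s)$.
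- The trend is zero and the noise is $Z$. Then $R\le(1+\epsilon^2)\sigma^2$, and the target is at mean squared distance $(2+\epsilon^2)\sigma^2$ from that point mass.

The assumed bound applies to the first reading conditionally on $Y_0$, since it is uniform over $\mathcal M_L$. It also applies to the second. The triangle inequality for $(\mathrm E\langle d_W^2\rangle)^{1/2}$ yields

$$\sqrt{2+\epsilon^2}\le\epsilon+\epsilon\sqrt c+\sqrt{c(1+\epsilon^2)}.$$

Letting $\epsilon\to0$ gives $c\ge2$. ∎

*Proof of Corollary 3.3.* The two forms of (b) agree by Lemma A.1. Statement (c) follows from (b) by (9), because $\int|\hat F_s-F_s|\,dx\le d_W(\hat F_s,F_s)$. Statement (a) follows from (c) by letting $L$ grow slowly enough with $n$.

Assume (a) and fix $L$. Let $\tilde\mu(s)$ be the smallest minimizer of

$$\int|\tilde F_s(x)-F(x-y)|\,e^{-x^2}dx$$

over $|y|\le L$. The map $y\mapsto F(\cdot-y)$ is continuous and injective from $[-L,L]$ into this weighted $L^1$ space, so its inverse is uniformly continuous. Thus $\mathrm E\langle(\tilde\mu-\mu)^2\rangle\to0$ for each $\mu\in\mathcal M_L$. By bounded convergence and (D.1), $r(\pi)=0$ for every $\pi\in\Pi_L$. Lemma A.1 gives (b). ∎

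## E. PROOF OF PROPOSITION 4.1

*Lower bound.* We show that $R\ge\mathrm{Var}[G(0)]$. Write $q=G+q'$, with $q'$ independent of $G$, and let $K$ be the covariance of $G$. For smooth, compactly supported $f$, put

$$g_u=(K*f)(\cdot-u),\qquad G_u=\int G(t)f(t-u)\,dt.$$

By the Cameron–Martin theorem (Bogachev, 1998), the law of $G+\lambda g_u$ is equivalent to that of $G$, with density $\exp\{\lambda G_u-\lambda^2\mathrm{Var}[G_u]/2\}$.

Let $B_j$, $j\in\mathbb Z^d$, be independent and identically distributed on $\{0,1,1/2,1/3,\dots\}$, with positive mass at every point. Let $U_0$ be an independent uniform point of the unit cube. The field

$$M=\sum_jB_j\,g_{j+U_0}$$

is stationary. Since $K$ is integrable, each of its derivatives has a deterministic bound, so its law belongs to $\Pi$. Therefore $\xi=\xi(q)=S(q+M)$ almost surely, for some measurable $S$.

By Fubini's theorem, for almost every value $u$ of $U_0$ there is a value $m$ of the sum over $j\ne0$ such that

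$$S(q+m+\lambda g_u)=\xi(q)\quad\text{almost surely, for }\lambda=0,1,1/2,\dots$$

By equivalence of the laws, the identity for $\lambda=0$ remains valid with $q+\lambda g_u$ in place of $q$. Hence $\xi(q+\lambda g_u)=\xi(q)$ almost surely. Taking expectations,

$$\mathrm E\big[\xi\exp\{\lambda G_u-\lambda^2\mathrm{Var}[G_u]/2\}\big]=\mathrm E[\xi].$$

Letting $\lambda\to0$ gives $\mathrm E[\xi G_u]=0$. By continuity this holds at $u=0$, and taking for $f$ an approximate identity gives $\mathrm E[\xi G(0)]=0$. Consequently,

$$\mathrm{Var}[G(0)]=\mathrm E[(X(0)-\xi)G(0)]\le\sqrt{R\,\mathrm{Var}[G(0)]},$$

as claimed.

If $\phi$ is affine, then $X$ is Gaussian with integrable covariance, and $q-X$ is deterministic. The same argument, with $X$ in place of $G$, gives $R\ge\mathrm{Var}[X(0)]$. The reverse inequality always holds.

*Upper bound for non-affine $\phi$.* With $\Phi$ the standard normal distribution function,

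$$q(t,u)=G(t)+\phi\big(W(t)+\tau\Phi^{-1}(u)\big).$$

Thus $q(t)-X(t)$ determines the function $\phi(W(t)+\cdot)$ almost everywhere, up to an additive constant.

Let $J$ be the set of $y$ for which $\phi(\cdot+y)-\phi$ is almost everywhere constant. It is a subgroup of $\mathbb R$, and it is closed because translation is continuous in $L^1_{\mathrm{loc}}$. If $J=\mathbb R$, the distributional derivative of $\phi$ would be translation invariant, and $\phi$ would be affine. So $J$ is discrete.

It follows that $q(t)-X(t)$ determines $W(t)$ modulo $J$. It does so measurably, since an injective Borel map between standard Borel spaces has a Borel inverse on its range (Kechris, 1995, Section 15). Continuity of the paths then determines $W(t)-W(0)$ for all $t$. Averaging over large balls recovers $W(0)$, because $W$ is centered with integrable covariance.

Finally, $X(0)-G(0)$ is a function of $W(0)$. Hence (10) gives $R\le\mathrm{Var}[G(0)]$. ∎
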